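\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\centerline{\large\bf A SHORT PROOF OF THE LIMIT THEOREMS}
\vspace{2pt}
\centerline{\large\bf FOR SMOOTHED EXTREME VALUE ESTIMATORS}
\vspace{2pt}
\centerline{\large\bf OF POINT PROCESS BOUNDARIES}
\vspace{.4cm}
\centerline{Claude. Autonomous unpublished manuscript}
\vspace{.55cm}

\begin{quotation}
\noindent {\it Abstract:}
We give a self-contained proof of the central limit theorem and the moderate
deviations principle of Girard and Menneteau for smoothed extreme value
estimators of a frontier. The masses left above the highest point of each cell
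have an exact representation by independent exponential variables. One argument
then yields both theorems, for Poisson processes as well as for samples.
\end{quotation}

\section{Introduction}

We consider the reconstruction of a set
$$
S=\{(x,y)\in E\times\R:\ 0\leq y\leq f(x)\}
$$
from finitely many random points scattered in it. Geffroy~(1964) proposed to cut
$E$ into cells and to estimate $f$ on each cell by the highest observation.
Smoothing these maxima and correcting their bias produces asymptotically
Gaussian estimators. Girard and Menneteau~(2011) proved a multivariate central
limit theorem and a moderate deviations principle for such estimators, for
Poisson and empirical processes whose intensity may depend on $y$.

Their proof is a reduction to the uniform case, for which both theorems are
imported from Menneteau~(2008). (We rely on their account of that 35-page
article and have not consulted its proofs.) For closely related estimators, the
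Poisson central limit theorem is obtained in Girard and Menneteau~(2005) from a
series of moment estimates on the cell maxima. In Girard and Jacob~(2012), a
central limit theorem is carried over to samples, for nonnegative weights, by
enclosing the sample between two Poisson processes.

The proof given here uses none of these results. It needs no moment of the
maxima and no Poisson approximation. We measure each maximum by the mass of the
part of the cell lying above it. Up to a truncation caused by empty cells, these
masses are exactly independent exponential variables in the Poisson case, and
the same variables divided by one common factor in the empirical case. Both
theorems thus come down to the Laplace transform of a weighted sum of
exponential variables.

The ingredients are classical. For samples, the representation is a form of the
principle of statistically equivalent blocks of Wald~(1943) and Tukey~(1947).
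For one cell of a Poisson process, the distribution function of the extreme
point is used in Girard and Menneteau~(2005, Lemma~1) and in Rei\ss\ and
Selk~(2017, section~2.1). Our last step is the delta method, see Gao and
Zhao~(2011) for its large deviations form. The transformation $\Phi_x$ and the
joint treatment of the two theorems through a sequence $(\eps)$ are taken from
Girard and Menneteau~(2011). What we add is the reduction of their theorems to
the law of the blocks.

Section~\ref{estima} recalls the estimator and section~\ref{asymp} states the
theorems. Section~\ref{secpolar} specializes them to star-shaped supports.
Section~\ref{secproofs} contains the proofs.

\section{Boundary estimators}
\label{estima}

Let $(E,\mathcal{E},\nu)$ be a probability space, and let $f:E\to\R^+$ and
$\varphi:E\times\R^+\to\R^+$ be measurable. We observe the points
$(X_{n,i},Y_{n,i})\in S$ of a point process $N_n$ with mean measure
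\begin{equation}
\label{eqmesure}
\mu_n(dx,dy)=n\,c\,\varphi(x,y)\,\mathbf{1}_S(x,y)\,\nu(dx)\,dy .
\end{equation}
The function $\varphi$ is known, while $f$ and $c>0$ are not. There are two
situations:\\
(P) $N_n$ is a Poisson process,\\
(E) $N_n$ consists of $n$ independent points with distribution $\mu_n/n$.

Fix a measurable partition $\{I_{n,r}:1\leq r\leq k_n\}$ of $E$, put
$\nu_{n,r}=\nu(I_{n,r})$, and define
$$
\Phi_x(y)=\int_0^y\varphi(x,t)\,dt,\qquad g(x)=\Phi_x(f(x)),
$$
$$
V_{n,r}=\max\{\Phi_{X_{n,i}}(Y_{n,i}):X_{n,i}\in I_{n,r}\},
$$
with $\max\emptyset=0$. Given weights $\kappa_{n,r}:E\to\R$, of any sign, and an
estimator $\hat c_n(x)$ of $c$, the estimator of Girard and Menneteau is
\begin{equation}
\label{defest}
\hat f_n(x;\hat c_n)=\Phi_x^{-1}\big(\hat g_n(x;\hat c_n)\big),\quad
\hat g_n(x;\hat c_n)=\sum_{r=1}^{k_n}\kappa_{n,r}(x)
\Big(\nu_{n,r}V_{n,r}+\frac{1}{n\hat c_n(x)}\Big).
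\end{equation}

\begin{remark}
Under the assumptions below, $\Phi_x$ is a homeomorphism from a neighborhood of
$f(x)$ onto a neighborhood of $g(x)$. Outside the latter, $\Phi_x^{-1}$ may be
any nonnegative measurable function. When $\varphi$ is constant, it is regarded
as constant on $E\times\R$, and $\Phi_x^{-1}(v)=v/\varphi$ for all real $v$.
\end{remark}

\section{Main results}
\label{asymp}

Write $\nu_n=\min_r\nu_{n,r}$, $m=\inf_E g$, $M=\sup_E g$ and
$$
\kappa_n(x)=\Big(\sum_{r=1}^{k_n}\kappa_{n,r}^2(x)\Big)^{1/2},\qquad
w_{n,r}(x)=\frac{\kappa_{n,r}(x)}{\kappa_n(x)},
$$
$$
g_n(x)=\sum_{r=1}^{k_n}\kappa_{n,r}(x)\int_{I_{n,r}}g\,d\nu,\qquad
\delta_n=\max_r\ \nu_{n,r}\sup_{s,t\in I_{n,r}}(g(t)-g(s)).
$$
Let $F\subset E$, and let $(\eps)$ be a positive sequence with either $\eps=1$
or $\eps\downarrow0$. We call a sequence of events $(B_n)$ {\it rare} if
$\eps\log P(B_n)\to-\infty$. A sequence of random vectors $(\zeta_n)$ is
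{\it negligible} if $\{|\zeta_n|\geq\eta\}$ is rare for every $\eta>0$. For
$\eps=1$, this is convergence to $0$ in probability.

In the following assumptions, $x$ ranges over $F$ and $n\to\infty$.
\begin{description}
\item[$(\Phi_0)$] $y\mapsto\varphi(x,y)$ is continuous and positive at $y=f(x)$.
\item[{\rm (H.1)}] $k_n\uparrow\infty$ and
$\max(\log n,\eps^{-1})=o(n\nu_n)$.
\item[{\rm (H.2)}] $0<m\leq M<\infty$ and $n\delta_n\to0$.
\item[{\rm (H.3)}] For $(x_1,\dots,x_p)\subset F$, the matrix
$\big[\sum_r w_{n,r}(x_i)w_{n,r}(x_j)\big]_{i,j}$ converges to an invertible
matrix $\Sigma_{(x_1,\dots,x_p)}$.
\item[{\rm (H.4)}] $\eps^{-1/2}\max_r|w_{n,r}(x)|\to0$.
\item[{\rm (H.5)}] $\eps^{1/2}|g_n(x)-g(x)|=o(\kappa_n(x)/n)$.
\item[{\rm (H.6)}] $\eps^{1/2}(n\delta_n)^2\sum_r|w_{n,r}(x)|\to0$.
\item[{\rm (H.7)}] $\varphi$ is constant, or $\eps^{-1/2}\kappa_n(x)/n\to0$.
\item[{\rm (C.1)}]
$\eps^{1/2}\big(\hat c_{1,n}(x)^{-1}-c^{-1}\big)\sum_r w_{n,r}(x)$ is negligible.
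\item[{\rm (C.2)}] $\hat c_{2,n}(x)-c$ is negligible.
\end{description}
Here $\hat c_{1,n}$ and $\hat c_{2,n}$ are two estimators of $c$.
Conditions (H.1)--(H.7), (C.1) and (C.2) are those of Girard and
Menneteau~(2011). Condition $(\Phi_0)$ is contained in their assumption
$(\Phi)$, with $\varphi$ extended beyond $S$ as in their Remark~2. We do not
need their other regularity conditions on $\varphi$, nor any structure on $E$.

The next four statements carry the same numbers as in their paper, and hold in
both situations (P) and (E). For $(x_1,\dots,x_p)\subset F$, put
$\Sigma=\Sigma_{(x_1,\dots,x_p)}$ and
$$
\Delta_n=\left\{\frac{\eps^{1/2}\,n\,\hat c_{2,n}(x_j)\,\varphi(x_j,f(x_j))}
{\kappa_n(x_j)}\Big(\hat f_n(x_j;\hat c_{1,n})-f(x_j)\Big):1\leq j\leq p\right\}.
$$

\begin{theorem}
\label{thclt}
Let $\eps=1$. Under $(\Phi_0)$, {\rm (H.1)--(H.7), (C.1)} and {\rm (C.2)},
$\Delta_n$ converges in distribution to $N(0,\Sigma)$.
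\end{theorem}

\begin{corollary}
\label{coclt}
In Theorem~\ref{thclt}, one may use
$\varphi(x_j,\hat f_n(x_j;\hat c_{1,n}))$ in place of $\varphi(x_j,f(x_j))$.
\end{corollary}

\begin{theorem}
\label{thmdp}
Let $\eps\downarrow0$. Under $(\Phi_0)$, {\rm (H.1)--(H.7), (C.1)} and
{\rm (C.2)}, $(\Delta_n)$ satisfies the large deviations principle with speed
$(\eps)$ and good rate function $I(u)=\frac12\langle u,\Sigma^{-1}u\rangle$.
That is, for every Borel set $B\subset\R^p$, the limit points of
$\eps\log P(\Delta_n\in B)$ lie between $-\inf_{B^\circ}I$ and
$-\inf_{\overline B}I$.
\end{theorem}

\begin{corollary}
\label{comdp}
The substitution of Corollary~\ref{coclt} is also allowed in
Theorem~\ref{thmdp}.
\end{corollary}

\section{Star-shaped supports}
\label{secpolar}

The motivating example of Girard and Menneteau~(2011) fits in as follows. Let
$E$ be the unit sphere of $\R^d$, $d\geq2$, with area $\gamma_d$ and uniform
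probability $\nu$. Consider a Poisson or empirical process with constant
intensity $nc$ on $\{yx:x\in E,\ 0\leq y\leq f(x)\}$. Let $Y_{n,r}^*$ be the
largest norm of an observation with direction in $I_{n,r}$, or $0$ if there is
none. With $a_+=\max(a,0)$, set
$$
\hat f_n(x;\hat c_n)=\left(\sum_{r=1}^{k_n}\kappa_{n,r}(x)
\Big(\nu_{n,r}(Y_{n,r}^*)^d+\frac{d}{\gamma_d\,n\,\hat c_n(x)}\Big)\right)_+^{1/d}.
$$

\begin{corollary}
\label{copol}
Assume {\rm (H.1)--(H.7), (C.1)} and {\rm (C.2)} with
$\varphi(x,y)=\gamma_dy^{d-1}$ and $g=\gamma_df^d/d$. Then the conclusions of
section~\ref{asymp} hold for this estimator.
\end{corollary}
We refer to their section~4 for the verification of the assumptions for kernel
weights.

\section{Proofs}
\label{secproofs}

\subsection{Proofs of section~\ref{asymp}}

Say that a sequence of random vectors $(\xi_n)$ has property $\G(\Sigma)$ if it
satisfies the conclusion of Theorem~\ref{thclt} when $\eps=1$, and that of
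Theorem~\ref{thmdp} when $\eps\downarrow0$. We use three textbook facts. In
them, $\Sigma$ is positive definite and $Z_1,Z_2,\dots$ are independent
exponential variables with mean~$1$.
\begin{description}
\item[{\rm (F.1)}] If
$\eps\log\mathbb{E}\,e^{\langle u,\xi_n\rangle/\eps}\to\frac12\langle u,\Sigma u\rangle$
for all $u\in\R^p$, then $(\xi_n)$ has property $\G(\Sigma)$. This is the
continuity theorem of Curtiss~(1942) with the Cram\'er--Wold device if $\eps=1$,
and the G\"artner--Ellis theorem otherwise (Dembo and Zeitouni~(1998),
Theorem~2.3.6).
\item[{\rm (F.2)}] Adding a negligible sequence preserves $\G(\Sigma)$. This is
Slutsky's lemma if $\eps=1$, and exponential equivalence otherwise (Dembo and
Zeitouni~(1998), Theorem~4.2.13).
\item[{\rm (F.3)}] The vector $(Z_1,\dots,Z_{n+1})/(Z_1+\dots+Z_{n+1})$ is
uniform on the simplex $\{z\in(\R^+)^{n+1}:\sum_r z_r=1\}$ (see Pyke~(1965)).
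\end{description}
A finite union of rare events is rare, so a finite sum of negligible sequences
is negligible. If $\zeta_n-a$ is negligible and $h$ is measurable and continuous
at $a$, then $h(\zeta_n)-h(a)$ is negligible.

\medskip
1. We begin with two standard consequences of these facts.

\begin{lemma}
\label{lemprod}
Let $(\xi_n)$ have property $\G(\Sigma)$ and let $(\zeta_n)$ be real and
negligible. Then $\zeta_n\xi_n$ is negligible. Hence $\G(\Sigma)$ is preserved
when any coordinate of $\xi_n$ is multiplied by $1+\zeta_n$.
\end{lemma}
\begin{proof}
For $\alpha>0$,
$P(|\zeta_n\xi_n|\geq\eta)\leq P(|\zeta_n|\geq\eta/\alpha)+P(|\xi_n|\geq\alpha)$.
The first event on the right is rare. By tightness, or by the large deviations
upper bound, $\limsup_n\eps\log P(|\xi_n|\geq\alpha)$ tends to $-\infty$ as
$\alpha\to\infty$. This proves the first claim, and (F.2) gives the second.
\end{proof}

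\begin{lemma}
\label{lemexp}
For each $n$, let $(a_{n,r})_r$ be finitely many vectors of $\R^p$. Suppose that
$\eps^{-1/2}\max_r|a_{n,r}|\to0$ and that
$\sum_r\langle u,a_{n,r}\rangle^2\to\langle u,\Sigma u\rangle$ for all $u$. Then
$\xi_n=\eps^{1/2}\sum_r a_{n,r}(1-Z_r)$ has property $\G(\Sigma)$.
\end{lemma}
\begin{proof}
The numbers $b_r=\eps^{-1/2}\langle u,a_{n,r}\rangle$ tend to $0$ uniformly in
$r$. Thus
$$
\eps\log\mathbb{E}\,e^{\langle u,\xi_n\rangle/\eps}
=\eps\sum_r\big(b_r-\log(1+b_r)\big)
=(1+o(1))\frac{\eps}{2}\sum_r b_r^2\to\frac12\langle u,\Sigma u\rangle,
$$
and (F.1) applies.
\end{proof}

2. We now split the error made in one cell. The index $n$ is dropped from
$I_{n,r}$, $V_{n,r}$ and $w_{n,r}$. Put
$$
T_r=nc\int_{I_r}(g-V_r)_+\,d\nu,\qquad U_r=nc\int_{I_r}(V_r-g)_+\,d\nu,
$$
$$
\lambda_r=nc\int_{I_r}g\,d\nu,\qquad d_n=nc\,\delta_n .
$$
When $g$ is estimated by $V_r$ on $I_r$, $T_r$ is the mass that is missed and
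$U_r$ is the mass that is wrongly included. Since $k_n\nu_n\leq1$, assumptions
(H.1) and (H.2) give
\begin{equation}
\label{orders}
k_n/n\to0,\qquad n\eps\to\infty,\qquad
\min_r\lambda_r\geq cm\,n\nu_n\to\infty,\qquad d_n\to0 .
\end{equation}
We take $n$ so large that $k_n\leq n$ and $d_n<\min_r\lambda_r$.

One always has $V_r\leq\sup_{I_r}g$. If $U_r>0$, then also $V_r>\inf_{I_r}g$,
so that $T_r+U_r=nc\int_{I_r}|g-V_r|\,d\nu\leq d_n$. Therefore
\begin{equation}
\label{boundU}
0\leq U_r\leq d_n\mathbf{1}_{\{T_r\leq d_n\}} .
\end{equation}
Both errors are thus governed by the vector $(T_r)$, whose law is explicit.

\begin{lemma}
\label{lemlaw}
Let $\rho_n=1$ in situation {\rm (P)} and $\rho_n=(Z_1+\dots+Z_{n+1})/n$ in
situation {\rm (E)}. Then $(T_r)_{r\leq k_n}$ has the same law as
$\big(\min(Z_r/\rho_n,\lambda_r)\big)_{r\leq k_n}$.
\end{lemma}
\begin{proof}
On $[0,f(x)]$, $\Phi_x$ is the continuous distribution function of the measure
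$\varphi(x,y)dy$, and so maps it to the Lebesgue measure on $[0,g(x)]$. Hence,
for $v\geq0$, the set $A_r(v)=\{(x,y)\in S:x\in I_r,\ \Phi_x(y)\geq v\}$ has
$\mu_n$-measure
$$
H_r(v)=nc\int_{I_r}(g-v)_+\,d\nu .
$$
The function $H_r$ is continuous and nonincreasing, with $H_r(0)=\lambda_r$,
$H_r(M)=0$ and $H_r(V_r)=T_r$. Given $t_r\in[0,\lambda_r)$, let $v_r>0$ be the
smallest solution of $H_r(v)=t_r$. Then
$$
T_r>t_r\iff V_r<v_r\iff N_n(A_r(v_r))=0 .
$$
The sets $A_r(v_r)$ are disjoint, so their union has measure $s=\sum_r t_r$, and
\begin{equation}
\label{void}
P(T_r>t_r\mbox{ for all }r\leq k_n)=
\begin{cases}
e^{-s}&\mbox{in situation (P),}\\
(1-s/n)^n&\mbox{in situation (E).}
\end{cases}
\end{equation}
This is also $P(Z_r/\rho_n>t_r\mbox{ for all }r\leq k_n)$. In situation (P) this
is clear. In situation (E) we have $s<\sum_r\lambda_r=n$, and the constraints
$z_r>t_r/n$, $r\leq k_n$, cut out of the $n$-dimensional simplex of (F.3) a copy
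of it scaled by $1-s/n$.

Finally, both vectors of the lemma lie almost surely in $\prod_r(0,\lambda_r]$
(take all $t_r=0$), so these probabilities determine their laws.
\end{proof}

3. Next we sum over the cells. For $x\in F$, let
$$
W_n(x)=\eps^{1/2}\sum_{r=1}^{k_n}w_r(x)(1-T_r),\qquad
R_n(x)=\eps^{1/2}d_n\sum_{r=1}^{k_n}|w_r(x)|\mathbf{1}_{\{T_r\leq d_n\}} .
$$

\begin{lemma}
\label{lemsum}
Under {\rm (H.1)--(H.4)} and {\rm (H.6)},\\
i) $(W_n(x_j))_{j\leq p}$ has property $\G(\Sigma)$,\\
ii) $R_n(x)$ is negligible for every $x\in F$.
\end{lemma}
\begin{proof}
Both claims concern only the law of $(T_r)$, so we may suppose that
$T_r=\min(Z_r/\rho_n,\lambda_r)$. We first check that
\begin{equation}
\label{rho}
\rho_n-1\quad\mbox{and}\quad(\eps k_n)^{1/2}(\rho_n-1)\quad\mbox{are negligible.}
\end{equation}
In situation (P) they vanish. In situation (E), since $n\eps\to\infty$,
Lemma~\ref{lemexp} and (F.2) show that
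$$
(n\eps)^{1/2}(1-\rho_n)=\eps^{1/2}\sum_{r=1}^{n+1}n^{-1/2}(1-Z_r)-(\eps/n)^{1/2}
$$
has property $\G(1)$. Multiplying by $(n\eps)^{-1/2}\to0$ or by
$(k_n/n)^{1/2}\to0$, we obtain (\ref{rho}) from Lemma~\ref{lemprod}.

i) In (\ref{void}), let one $t_r$ increase to $\lambda_r$ and set the others to
$0$. This gives $P(T_r=\lambda_r)\leq e^{-\lambda_r}$. The event that
$T_r=\lambda_r$ for some $r$ therefore has probability at most
$\exp(\log n-cm\,n\nu_n)$, and it is rare by (H.1). Outside this event,
$T_r=Z_r/\rho_n$ for all $r$, and
$$
W_n(x)=\frac1{\rho_n}\Big(\eps^{1/2}\sum_r w_r(x)(1-Z_r)
+\eps^{1/2}(\rho_n-1)\sum_r w_r(x)\Big).
$$
Taken jointly at $x_1,\dots,x_p$, the first term in the parentheses has property
$\G(\Sigma)$ by Lemma~\ref{lemexp}, (H.3) and (H.4). The second is negligible by
(\ref{rho}), because $\sum_r w_r^2(x)=1$ implies $|\sum_r w_r(x)|\leq k_n^{1/2}$.
As $\rho_n^{-1}-1$ is negligible, (F.2) and Lemma~\ref{lemprod} give i).

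ii) The event $\{\rho_n>2\}$ is rare. Outside it, since $d_n<\lambda_r$,
$$
0\leq R_n(x)\leq R_n':=\eps^{1/2}d_n\sum_r|w_r(x)|\mathbf{1}_{\{Z_r\leq2d_n\}} .
$$
These indicators are independent, with mean at most $2d_n$. Fix $\theta>0$. By
(H.4), the numbers $b_r=\theta\eps^{-1/2}d_n|w_r(x)|$ are eventually all at
most~$1$, and then $e^{b_r}-1\leq2b_r$. Thus, by (H.6),
$$
\eps\log\mathbb{E}\,e^{\theta R_n'/\eps}\leq\eps\sum_r2d_n(e^{b_r}-1)
\leq4\theta\,\eps^{1/2}d_n^2\sum_r|w_r(x)|\to0 .
$$
Markov's inequality yields $\limsup_n\eps\log P(R_n'\geq\eta)\leq-\theta\eta$,
and $\theta$ is arbitrary.
\end{proof}

4. It remains to express the estimator in these terms.

\medskip
\begin{proof}[Proof of Theorem~\ref{thclt} and Theorem~\ref{thmdp}]
Write $\hat g_n(x)=\hat g_n(x;\hat c_{1,n})$ and
$$
\xi_n(x)=\eps^{1/2}\frac{nc}{\kappa_n(x)}\big(\hat g_n(x)-g(x)\big).
$$
Since $nc\int_{I_r}(V_r-g)\,d\nu=U_r-T_r$, definition (\ref{defest}) gives
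\begin{align*}
\xi_n(x)={}&W_n(x)+\eps^{1/2}\sum_r w_r(x)U_r\\
&+\eps^{1/2}\Big(\frac{c}{\hat c_{1,n}(x)}-1\Big)\sum_r w_r(x)
+\eps^{1/2}\frac{nc}{\kappa_n(x)}\big(g_n(x)-g(x)\big).
\end{align*}
By (\ref{boundU}), the second term is at most $R_n(x)$ in absolute value. The
third is negligible by (C.1), and the fourth tends to $0$ by (H.5). By
Lemma~\ref{lemsum} and (F.2), $(\xi_n(x_j))_{j\leq p}$ has property
$\G(\Sigma)$.

To return to $f$, define
$$
q_x(v)=\varphi(x,f(x))\,\frac{\Phi_x^{-1}(v)-f(x)}{v-g(x)}\quad
\mbox{for }v\neq g(x),\qquad q_x(g(x))=1 .
$$
The $j$th coordinate of $\Delta_n$ is then exactly
$$
\frac{\hat c_{2,n}(x_j)}{c}\;q_{x_j}(\hat g_n(x_j))\;\xi_n(x_j).
$$
In view of (C.2) and Lemma~\ref{lemprod}, we only have to show that
$q_x(\hat g_n(x))-1$ is negligible. If $\varphi$ is constant, then $q_x\equiv1$.
Otherwise,
$$
\hat g_n(x)-g(x)=\frac{\kappa_n(x)}{nc\,\eps^{1/2}}\,\xi_n(x)
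$$
is negligible by (H.7) and Lemma~\ref{lemprod}. By $(\Phi_0)$, $\Phi_x$ has
derivative $\varphi(x,f(x))>0$ at $f(x)$. Hence $q_x$ is continuous at $g(x)$,
and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coclt} and Corollary~\ref{comdp}]
In the last paragraph, multiply $q_x(v)$ by
$\varphi(x,\Phi_x^{-1}(v))/\varphi(x,f(x))$. The product is still continuous and
equal to $1$ at $g(x)$, and it is identically $1$ if $\varphi$ is constant.
\end{proof}

\subsection{Proof of section~\ref{secpolar}}

\begin{proof}[Proof of Corollary~\ref{copol}]
In polar coordinates, the Lebesgue measure of $\R^d$ is
$\gamma_dy^{d-1}\nu(dx)dy$. The pairs (direction, norm) therefore have mean
measure (\ref{eqmesure}), with $\Phi_x(y)=\gamma_dy^d/d$, and (\ref{defest}) is
the estimator of section~\ref{secpolar}. Condition $(\Phi_0)$ holds because
$f>0$ by (H.2).
\end{proof}

\bigskip
\noindent{\large\bf References}
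\begin{description}

\item Curtiss, J. H. (1942) A note on the theory of moment generating functions.
{\em Ann. Math. Statist.}, {\bf 13}, 430--433.

\item Dembo, A. and Zeitouni, O. (1998)
{\em Large Deviations Techniques and Applications.} 2nd ed., Springer, New York.

\item Gao, F. and Zhao, X. (2011) Delta method in large deviations and moderate
deviations for estimators. {\em Ann. Statist.}, {\bf 39}, 1211--1240.

\item Geffroy, J. (1964) Sur un probl\`eme d'estimation g\'eom\'etrique.
{\em Publ. Inst. Statist. Univ. Paris}, {\bf XIII}, 191--200.

\item Girard, S. and Jacob, P. (2012) A note on extreme values and kernel
estimators of sample boundaries. arXiv:1208.6378.

\item Girard, S. and Menneteau, L. (2005) Central limit theorems for smoothed
extreme value estimates of Poisson point processes boundaries.
{\em J. Statist. Plann. Inference}, {\bf 135}, 433--460. arXiv:1103.5884.

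\item Girard, S. and Menneteau, L. (2011) Smoothed extreme value estimators of
non-uniform point processes boundaries with application to star-shaped supports
estimation. arXiv:1103.6112.

\item Menneteau, L. (2008) Multidimensional limit theorems for smoothed extreme
value estimates of point processes boundaries.
{\em ESAIM: Probability and Statistics}, {\bf 12}, 273--307.

\item Pyke, R. (1965) Spacings. {\em J. Roy. Statist. Soc. B}, {\bf 27},
395--449.

\item Rei\ss, M. and Selk, L. (2017) Efficient estimation of functionals in
nonparametric boundary models. {\em Bernoulli}, {\bf 23}, 1022--1055.
arXiv:1407.4229.

\item Tukey, J. W. (1947) Non-parametric estimation II. Statistically equivalent
blocks and tolerance regions -- the continuous case.
{\em Ann. Math. Statist.}, {\bf 18}, 529--539.

\item Wald, A. (1943) An extension of Wilks' method for setting tolerance limits.
{\em Ann. Math. Statist.}, {\bf 14}, 45--55.

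\end{description}

\end{document}
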